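\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\sF}{\mathsf F}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\av}[1]{\Big\langle #1\Big\rangle}

\begin{document}
\title{The speed limit of cooperative invasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A suitable contact network favors cooperation whenever its benefit $b$ exceeds its cost $c$. We determine how fast that advantage can act, optimizing over undirected weighted networks of every size. Payoffs are averaged, and fecundity is linear or exponential in payoff, with selection strength $\delta$. Under Birth--death updating with linear fecundity, a randomly placed cooperator takes over $N$ sites within $t$ generations with probability at most $e^{\Lambda t}/N$, where $\Lambda=\delta(b-c)^2/(4b)$. This holds at every admissible selection strength. The same bound applies to the probability of occupying the least accessible site, and for that quantity it is sharp if self-contacts are allowed. Under death--Birth updating without self-contacts, the same $\Lambda$ is optimal up to a relative error $O(\delta b)$. Under Birth--death updating without self-contacts, an establishment delay lowers the limit. As $\epsilon=b/c-1\downarrow0$ at fixed $\kappa=\delta c$, the optimal exponent for linear fecundity is asymptotic to $\kappa(1-\kappa)\epsilon^2/[4(2-\kappa)]$. In this regime the shortest takeover time with nonvanishing success probability is determined within an asymptotic factor of two. Finally, for Birth--death updating at fixed $\kappa$, detecting the advantage from the outcomes of completed invasions, with their probabilities treated as unknown, takes at least of order $\epsilon^{-3}$ births on any adaptively chosen networks.
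\end{abstract}
\maketitle

\section{Introduction}
A contact network can keep cooperators among their own kind, but their descendants must eventually replace defectors. The contacts that carry offspring outward also expose the parent to partners who return no benefit. Isolation therefore raises the advantage of cooperation and slows its spread. We ask how fast cooperation can invade when the population size, the contacts and their weights are all free.

In the donation game a cooperator pays $c$ and confers a benefit $b$. Most network results concern the threshold value of $b/c$ above which weak selection favors cooperation~\cite{Ohtsuki,Allen17}. Under death--Birth updating, strong pairwise ties bring this threshold close to one~\cite{Allen17,Allen19}. Birth--death updating does not favor cooperation at weak selection when all sites have equal total weight~\cite{Allen19}. Chowdhury overcame that obstruction with pins, rarely replaced sites that impose their trait on nearby followers. Their threshold also approaches one~\cite{Protected}.

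A threshold gives no rate. Reference~\cite{Cost}, our starting point, calculated the resources needed at $b/c=1+\epsilon$ on a six-site path. Its neutral waiting times grow as $\epsilon^{-1}$, and measuring the advantage within its mirror-symmetric family takes of order $\epsilon^{-3}$ reproduction attempts. That work left growing arrays of domains unresolved. In particular, a large network might have avoided these costs.

Other timing results concern constant fitness or particular structures. For a mutant of constant fitness $r>1$ and fixation probability $p$, absorption takes on average at least $(p/r)N\ln N$ steps on every graph~\cite{Tkadlec19}. This bound counts the births needed to fill the population and does not diverge as the advantage vanishes. Weighted amplifiers come close to its order in $N$~\cite{Tkadlec21}. For cooperation, death-first promoters with summed payoffs have quadratic fixation-time bounds~\cite{Svoboda}. Invasion on lattices has been studied by pair approximation~\cite{vanBaalen} and as a perturbation of the voter model~\cite{Cox}. We know of no earlier determination of the fastest cooperative invasion over all networks.

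The result is a quadratic law. A cooperator that directs a fraction $u$ of its contacts toward defectors exports offspring at rate about $u$ and has payoff $b(1-u)-c$. The product is largest at $u=(b-c)/(2b)$, which suggests the growth rate
\begin{equation}
 \Lambda_{\rm lin}=\frac{\delta(b-c)^2}{4b},
 \label{eq:lin}
\end{equation}
where $\delta$ is selection strength. We prove that under Birth--death updating with linear fecundity no network exceeds this rate, and that self-contacts make it sharp. At small selection the same constant is sharp for death--Birth updating without self-contacts. The bounds are uniform in population size, so selection need not weaken as the network grows.

The model of Ref.~\cite{Cost}, Birth--death updating without self-contacts, is harder. A new pin receives no benefit until it has converted its follower, and it can be replaced in the meantime. We prove that no arrangement of contacts removes this loss, and we obtain the optimal coefficient of $\epsilon^2$ at every fixed selection intensity. A relative-entropy bound then shows that the six-site measurement exponent three cannot be improved on any network.

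Section~\ref{sec:model} defines the experiment. Section~\ref{sec:all} gives the limits valid at every benefit--cost ratio. Section~\ref{sec:delay} treats the establishment delay and the takeover time, and Sec.~\ref{sec:obs} treats observation. Appendices~\ref{app:dB} and \ref{app:upper} prove the two loopless upper bounds. Appendix~\ref{app:designs} constructs the networks that approach the limits.

\section{The invasion experiment and its speed}\label{sec:model}
\subsection{Contacts, payoffs and the generation clock}
A network is a finite connected graph on $N\ge2$ sites with weights $w_{ij}=w_{ji}\ge0$. It is loopless if every $w_{ii}=0$. Put $s_i=\sum_jw_{ij}$ and $P_{ij}=w_{ij}/s_i$. A configuration $n\in\{0,1\}^N$ has cooperators $\cC=\{i:n_i=1\}$ and defectors $\cD$. Payoffs and fecundities are
\begin{equation}
 f_i=-cn_i+b(Pn)_i,\qquad F_i=\phi(\delta f_i).
\end{equation}
Throughout, $b>c>0$, $\epsilon=b/c-1$ and $\kappa=\delta c>0$. The map $\phi$ is either linear, $\phi(y)=1+y$ with $\kappa<1$, or exponential, $\phi(y)=e^y$.

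The exposure of a site is $x_i=\sum_{j:n_j\ne n_i}P_{ij}$. A defector has fecundity $\phi(\delta bx_i)\ge1+\kappa x_i$. A cooperator has fecundity $\sF(x_i)$, where
\begin{equation}
 \sF(x)=\phi\big(\delta[b(1-x)-c]\big)\le e^{\kappa(\epsilon-x)},
 \qquad F_0=\sF(1)=\phi(-\kappa).
 \label{eq:F}
\end{equation}
The incoming weights from cooperators and defectors are $\alpha_i=\sum_{j\in\cC}P_{ji}$ and $\beta_i=\sum_{j\in\cD}P_{ji}$. Their sum $\vartheta_i$ does not depend on $n$.

Under Birth--death (Bd) updating, site $i$ overwrites $j$ at rate $F_iP_{ij}$. The sequence of births is the usual Bd chain, and births are the reproduction attempts of Ref.~\cite{Cost}. Their total rate lies between $NF_0$ and $N\phi(\delta b)$. Under death--Birth (dB) updating, each site $j$ is replaced at rate one, by a parent $i$ chosen with probability proportional to $P_{ji}F_i$. In both cases we call the time unit a generation and write $\A$ for the generator.

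\subsection{Reach and the optimal invasion exponent}
Start with one cooperator at a uniformly chosen site. Define the reach of the invasion by
\begin{equation}
 \cR(t)=N\min_j\Pr[n_j(t)=1].
\end{equation}
Without selection $\cR(t)=1$ on every network, because each site has exactly one ancestor at time zero. Reach measures the gain from selection at the least accessible site. It also controls takeover,
\begin{equation}
 \Pr(\text{cooperation fixes by time }t)\le\cR(t)/N.
 \label{eq:fix}
\end{equation}
The optimal invasion exponent of a class of networks is
\begin{equation}
 \Lambda^*=\limsup_{t\to\infty}\frac1t\ln\sup\cR(t),
\end{equation}
where the supremum runs over the class, without restricting size or weights. We write $\Lambda^*_{\rm Bd}$ and $\Lambda^*_{\rm dB}$ for the class of all loopless networks under the two rules.

\section{Speed limits at every benefit--cost ratio}\label{sec:all}
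\subsection{A tilted reproductive value controls Birth--death updating}
Neutral Bd updating conserves the expected frequency weighted by $1/s_i$. This reproductive value is a standard potential for Moran processes~\cite{Antal,Diaz}, and it underlies the absence of a cooperative advantage at $b\le c$~\cite{Protected}. Its relative growth rate has no uniform bound, because a site of small value can convert many sites of large value. We therefore lower the power. For $0<\theta<1$, set
\begin{equation}
 \psi_i=\frac{s_i^{\theta-1}}{\sum_ks_k^{\theta-1}},\qquad
 W=\sum_i\psi_in_i.
 \label{eq:W}
\end{equation}
Then $\E W(0)=1/N$ and $\cR(t)\le N\E W(t)$. Symmetry of the weights gives $\psi_jP_{ij}=\psi_iP_{ij}^\theta P_{ji}^{1-\theta}$, so
\begin{equation}
 \A W=\sum_{i\in\cC,\,j\in\cD}\psi_i
 \big(F_iP_{ij}^\theta P_{ji}^{1-\theta}-F_jP_{ji}\big).
\end{equation}
For any $G_i>0$, the weighted arithmetic--geometric mean inequality gives
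\[
 F_iP_{ij}^\theta P_{ji}^{1-\theta}
 \le\theta G_i(F_i/G_i)^{1/\theta}P_{ij}+(1-\theta)G_iP_{ji}.
\]
Summing over defectors and using $F_j\ge1$ yields
\begin{equation}
 \A W\le\sum_{i\in\cC}\psi_i\left\{
 \theta G_i\,x_i\left[\frac{\sF(x_i)}{G_i}\right]^{1/\theta}
 +\big[(1-\theta)G_i-1\big]\beta_i\right\}.
 \label{eq:master}
\end{equation}
The numbers $G_i$ may depend on the configuration. Choosing $G_i=1/(1-\theta)$ removes the incoming weights and leaves a function of one variable.

\begin{proposition}[Birth--death speed limit]\label{prop:Bd}
For either fecundity map and every admissible $\delta$, put
\begin{equation}
 \Lambda=\max_{0\le u\le1}u\,[\sF(u)-1].
 \label{eq:Lambda}
\end{equation}
Under Bd updating, every network satisfies $\cR(t)\le e^{\Lambda t}$ for all $t\ge0$. If self-contacts are allowed, the supremum of $\cR(t)$ equals $e^{\Lambda t}$ at every $t$. For linear fecundity, $\Lambda=\Lambda_{\rm lin}$.
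\end{proposition}
\begin{proof}
Since $\sF(0)>1>\sF(1)$, a maximizer $u_*$ is interior and $G=\sF(u_*)>1$. Take $G_i=G$ and $\theta=1-1/G$ in Eq.~\eqref{eq:master}. The function $\ln x+\theta^{-1}\ln\sF(x)$ is concave. Its derivative at $u_*$ is $1/u_*+\sF'(u_*)/(G-1)$, which vanishes by stationarity in Eq.~\eqref{eq:Lambda}. Each brace is therefore at most $\theta Gu_*=\Lambda$. Hence $\A W\le\Lambda W$ and $\E W(t)\le e^{\Lambda t}/N$. Appendix~\ref{app:loops} proves sharpness.
\end{proof}

For example, take $b/c=1.1$ and linear fecundity, so that $\Lambda<1/440$. To take over a million sites with probability one half, cooperation needs more than $5700$ generations on every network and at every admissible selection strength.

\subsection{Death-first updating has the same constant}
Under dB updating, competitors for a vacancy are two steps apart. To first order in selection, a mode of $P$ with eigenvalue $p$ contributes to growth in proportion to $\delta(1-p^2)(bp-c)$. This overstates what a loopless network can sustain, because replacement changes one site at a time and repeatedly breaks the agreement between partners. A quadratic correction to the reproductive value accounts for that loss. It replaces the expression by $\delta(1-p^2)(bp^2-c)$, whose maximum is again $\Lambda_{\rm lin}$.

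\begin{proposition}[Death--Birth speed limit]\label{prop:dB}
There are absolute constants $C,\varsigma_0>0$ with the following property. For either fecundity map, all $b>c$ and $\delta b\le\varsigma_0$, every loopless network under dB updating satisfies
\begin{equation}
 \cR(t)\le2\exp\big[(1+C\delta b)\Lambda_{\rm lin}t\big].
\end{equation}
Moreover, $|\Lambda^*_{\rm dB}/\Lambda_{\rm lin}-1|\le C\delta b$.
\end{proposition}
\begin{proof}
Appendix~\ref{app:dB} proves the upper bound. Appendix~\ref{app:pairs} matches it with a population of pairs.
\end{proof}

In the matching design, each individual devotes a fraction $\sqrt{(b+c)/(2b)}$ of its contacts to one partner and spreads the rest uniformly.

\section{The establishment delay on loopless networks}\label{sec:delay}
\subsection{The sharp coefficient near threshold}
We return to Bd updating and exclude self-contacts. Consider many pins, each sending a fraction $u$ of its offspring to the other pins and the rest to its own follower. An aligned cooperative pin has fecundity about $1+\kappa(\epsilon-u)$. A new one has fecundity $F_0$ for a mean time close to $1/F_0$, until it converts its follower. When $u$ is of order $\epsilon$, the growth rate is
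\begin{equation}
 \kappa u(\epsilon-u)-au^2+O(\epsilon^3),\qquad a=\frac1{F_0}-1.
 \label{eq:balance}
\end{equation}
The leading maximum occurs at $u=\tau\epsilon$ and equals $\Lambda_0\epsilon^2$, where
\begin{equation}
 \tau=\frac{\kappa}{2(\kappa+a)},\qquad
 \Lambda_0=(\kappa+a)\tau^2=\frac{\kappa^2}{4(\kappa+a)}.
 \label{eq:L0}
\end{equation}

Two kinds of design might avoid the term $au^2$. A network could shield new cooperators from replacement while they establish. It could also convert their neighbors by a faster route. The proof excludes the first through a balance of adjacent defector pairs. It excludes the second by a coupling: neighbors that turn cooperative without the new cooperator's help would also have benefited a defector at that site.

\begin{proposition}[Loopless Birth--death speed limit]\label{prop:loopless}
Fix either fecundity map and any admissible $\kappa$. Then
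\begin{equation}
 \lim_{\epsilon\downarrow0}\epsilon^{-2}\Lambda^*_{\rm Bd}=\Lambda_0.
\end{equation}
For each $\xi>0$ there is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, every loopless network satisfies
\begin{equation}
 \cR(t)\le3\epsilon^{-3}e^{(\Lambda_0+\xi)\epsilon^2t}\qquad(t\ge0).
 \label{eq:loopless}
\end{equation}
\end{proposition}
\begin{proof}
Appendix~\ref{app:upper} proves Eq.~\eqref{eq:loopless}. Appendix~\ref{app:domains} realizes Eq.~\eqref{eq:balance} with four-site domains.
\end{proof}

For linear fecundity,
\begin{equation}
 \Lambda_0=\frac{\kappa(1-\kappa)}{4(2-\kappa)}.
\end{equation}
At small $\kappa$ this is half the coefficient available with self-contacts. It is largest at $\kappa=2-\sqrt2$, where it equals $(3-2\sqrt2)/4$. Stronger selection lowers the optimal coefficient because it prolongs establishment.

\subsection{The shortest takeover}
On the matching networks, cooperators first grow from rarity and defectors then decline to extinction. Each stage takes at most about $\ln N/(\Lambda_0\epsilon^2)$ generations.

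\begin{proposition}[Takeover time]\label{prop:time}
Consider Bd updating with either map. Fix $\kappa$ and $\xi>0$, and let $\epsilon>0$ be sufficiently small. If cooperation fixes by time $t$ with probability at least $p>0$ on a loopless network, then
\begin{equation}
 t\ge\frac{\ln(p\epsilon^3N/3)}{(\Lambda_0+\xi)\epsilon^2}.
\end{equation}
Conversely, there is $p>0$, depending on $\kappa$ and $\epsilon$ but not on $N$, such that for all large $N$ divisible by four some loopless network fixes cooperation by time $(2+\xi)\ln N/(\Lambda_0\epsilon^2)$ with probability at least $p$.
\end{proposition}
\begin{proof}
The lower bound combines Eqs.~\eqref{eq:fix} and \eqref{eq:loopless}. Appendix~\ref{app:takeover} proves the converse.
\end{proof}

\section{The cost of observing an advantage}\label{sec:obs}
Under Bd updating, a cooperator can outreproduce a defector only if its exposure is below $\epsilon$. At most a fraction $\epsilon$ of all births are therefore favorably biased conversions, and each carries relative entropy of order $\kappa^2\epsilon^2$. We make this precise by comparing path laws, as in fluctuation--response inequalities~\cite{Dechant}.

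For a network and a mixed initial configuration, let $h$ be the fixation probability of cooperation, $h^0$ its neutral value and $T$ the mean number of births until absorption. Write $\kl(\cdot\Vert\cdot)$ for the relative entropy of two Bernoulli laws.

A trial selects a network and a mixed configuration from a finite menu, runs to absorption and records the winner. A protocol chooses its trials and its stopping time adaptively. As in Ref.~\cite{Cost}, the fixation probabilities are treated as unknown. The protocol has level $\nu$ if it declares an advantage with probability at most $\nu$ whenever none of them exceeds its neutral value.

\begin{proposition}[Universal observation cost]\label{prop:obs}
Consider Bd updating with either map, allowing self-contacts, and put $I=\frac2{27}\kappa^2\epsilon^3e^{\kappa\epsilon}$. If $h>h^0$, then
\begin{equation}
 \kl(h\Vert h^0)\le IT.
 \label{eq:kl}
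\end{equation}
A protocol of level $\nu<1/2$ that declares an advantage with probability at least $1-\nu$ uses on average at least $\kl(1-\nu\Vert\nu)/I$ births.
\end{proposition}
\begin{proof}
Define a comparison process in which a cooperator $i$ overwrites a defector $j$ at rate $\min(F_i,1)P_{ij}$, with all other rates unchanged. Since $P_{ij}/s_j=P_{ji}/s_i$ and defectors have fecundity at least one, the frequency weighted by $1/s_i$ is a supermartingale. Its initial value is $h^0$, so the comparison fixation probability satisfies $h'\le h^0$.

The relative entropy of the true path law with respect to the comparison law is
\[
 \E\int\sum_{i\in\cC:\,F_i>1}x_i\,(F_i\ln F_i-F_i+1)\,dt,
\]
integrated until absorption. Each summand is at most $\frac12e^{\kappa\epsilon}\kappa^2x_i(\epsilon-x_i)^2\le I\le IF_i$. The total is thus at most $IT$. Data processing gives $\kl(h\Vert h')\le IT$, and $h'\le h^0<h$ gives Eq.~\eqref{eq:kl}.

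Now replace each outcome probability $h$ by $\min(h,h^0)$. The protocol then declares an advantage with probability at most $\nu$. By the change-of-measure inequality for adaptive sampling~\cite[Lemma~1]{Kaufmann}, the expected sum of the trial relative entropies is at least the Bernoulli relative entropy between the two probabilities of declaring. The latter is at least $\kl(1-\nu\Vert\nu)$. By Eq.~\eqref{eq:kl}, the former is at most $I$ times the expected number of births.
\end{proof}

At fixed $\kappa$, suitable six-site paths have a paired fixation advantage of order $\epsilon$ and trials of mean length $O(\epsilon^{-1})$~\cite[Sec.~VI\,D]{Cost}. Chebyshev's inequality then gives a protocol of any fixed level with $O(\epsilon^{-3})$ births. Proposition~\ref{prop:obs} shows that larger populations, prepared initial states and adaptive sampling cannot improve this order.

\section{Discussion}
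Networks can favor cooperation for every $b>c$, but in the settings studied here the best invasion rate vanishes as the square of the margin. One factor is the payoff advantage of an aligned group. The other is the small fraction of contacts that the group can direct outward while keeping that advantage. Evidence is quadratic in the payoff advantage, so it accumulates as the cube of the margin.

The Bd upper bounds also hold when mutations arise in newborn offspring, at site $i$ with probability $\vartheta_i/N$. Indeed,
\[
 \sum_i\vartheta_i\psi_i-1
 =-\sum_{i<j}w_{ij}(\psi_i-\psi_j)(s_i^{-1}-s_j^{-1})\le0,
\]
so $\E W(0)\le1/N$, which is all that the proofs use.

Several questions remain. Proposition~\ref{prop:time} leaves a factor of two, because our lower bound does not charge for removing the last defectors. We have determined the loopless Bd exponent only as $\epsilon\downarrow0$, and the dB exponent only at small selection. The matching four-site domains use unbounded weight ratios, so a contact budget of the kind imposed in Ref.~\cite{Cost} may lower the speed. Directed contacts and summed payoffs lie outside our arguments.

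\appendix
\section{The death-first upper bound}\label{app:dB}
We use a perturbed test function, a standard device of stochastic averaging~\cite{Kushner}. Put $\varsigma=\delta b$, assumed small. Constants in this appendix are absolute. Let $\pi_i=s_i/\sum_ks_k$ and $(g,g')=\sum_i\pi_ig_ig_i'$, so that $P$ is a self-adjoint contraction. Set $\Phi=(1,n)$ and
\[
 D_0=(n,(1-P^2)n),\quad D_1=(n,(1-P^2)(1-P)n),\quad D_2=(n,(1-P^2)^2n).
\]

The drift of a site is $\A n_i=(Pn)_i-n_i+\chi_i$, where
\[
 \chi_i=\frac1{(PF)_i}\sum_{j\in\cC,\,k\in\cD}P_{ij}P_{ik}(F_j-F_k).
\]
Here $f_j-f_k=b-c-b(x_j+x_k)$. Since $|\delta f|\le\varsigma$, the mean value theorem gives
\begin{equation}
 \big|\chi_i-\delta(b-c)d_{0,i}+\varsigma d_{1,i}\big|
 \le C\varsigma\big[\delta(b-c)d_{0,i}+\varsigma d_{1,i}\big].
 \label{eq:chi}
\end{equation}
In this formula $d_{0,i}=\sum P_{ij}P_{ik}$ and $d_{1,i}=\sum P_{ij}P_{ik}(x_j+x_k)$, summed over $j\in\cC$ and $k\in\cD$. Reversibility gives, for every $g$,
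\[
 \sum_i\pi_i\sum_{j\in\cC,\,k\in\cD}P_{ij}P_{ik}(g_j-g_k)=(n,(1-P^2)g).
\]
Taking $g=n$ and $g=(1-P)n$ shows that $(1,d_0)=D_0$ and $(1,d_1)=D_1$. Also $\A\Phi=(1,\chi)$.

Let $B=P-P^3$ and $\Psi=\frac12(n,Bn)$. A change of $n_i$ by $\pm1$ changes $\Psi$ by $\pi_i[\pm(Bn)_i+B_{ii}/2]$. On a loopless network $B_{ii}=-(P^3)_{ii}\le0$. Moreover $|(Bn)_i|\le1$ and $(n,(1-P)Bn)=D_2-D_1$. Hence
\[
 \A\Psi\le D_1-D_2+(1,|\chi|).
\]
Together with Eq.~\eqref{eq:chi}, this gives a constant $C_1$ such that, for $0\le\varsigma'\le\varsigma$,
\[
 \A(\Phi+\varsigma'\Psi)\le(1+C_1\varsigma)\delta(b-c)D_0
 -(1-C_1\varsigma)\varsigma D_1+\varsigma'(D_1-D_2).
\]
Choose $\varsigma'=(1-C_1\varsigma)\varsigma$ to cancel $D_1$. Cauchy--Schwarz gives $D_0^2\le(n,n)D_2=\Phi D_2$. Maximizing over $D_0$ yields
\[
 \A(\Phi+\varsigma'\Psi)\le
 \frac{(1+C_1\varsigma)^2}{1-C_1\varsigma}\,\Lambda_{\rm lin}\Phi.
\]
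Finally $|\Psi|\le\Phi/2$, so $\Phi+\varsigma'\Psi$ lies between $(1\pm\varsigma/2)\Phi$. Gr\"onwall's inequality and $\cR(t)\le N\E\Phi(t)$ prove the upper bound in Proposition~\ref{prop:dB}.

\section{The loopless Birth--death upper bound}\label{app:upper}
Fix the map, $\kappa$ and $0<\xi<1$. Use $W$ from Eq.~\eqref{eq:W} with $\theta=\kappa\tau\epsilon$, and put $\lambda=(\Lambda_0+\xi)\epsilon^2$. Define
\[
 \mu(g)=\int_0^\infty e^{-\lambda t}\,\E g(n(t))\,dt.
\]
We prove that for small $\epsilon$, every loopless network and every initial law satisfy
\begin{equation}
 \mu(W)\le\epsilon^{-3}\E W(0).
 \label{eq:goal}
\end{equation}

Suppose that this fails along a sequence of networks and initial laws with $\epsilon\to0$. Normalize by $\langle g\rangle=\mu(g)/\mu(W)$, so that $\langle W\rangle=1$. Dynkin's formula, $\mu(\A g)=\lambda\mu(g)-\E g(n(0))$, gives
\begin{equation}
 \langle\A W\rangle\ge\lambda-\epsilon^3,\qquad
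 |\langle\A g\rangle|\le C\epsilon^2\quad\text{if }0\le g\le W.
 \label{eq:dynkin}
\end{equation}
Shifting the time integral gives
\begin{equation}
 \langle e^{s\A}g\rangle\le e^{\lambda s}\langle g\rangle\qquad(g\ge0,\ s\ge0).
 \label{eq:shift}
\end{equation}
Below, $L$, $L'$ and $S$ are large parameters, held fixed as $\epsilon\to0$. Inequalities hold far enough along the sequence. Constants $C$ depend only on $\kappa$ and the map, whereas $O(\cdot)$ and $o(\cdot)$ may also depend on $L,L',S$.

\subsection{The interfaces that carry the flux}
An interface is a pair $(i,j)$ with $i\in\cC$, $j\in\cD$ and $w_{ij}>0$. Sums without an index run over interfaces. Put
\[
 z=\frac{P_{ij}}{P_{ji}},\qquad q=\psi_iP_{ji},\qquad q'=\psi_jP_{ij}=z^\theta q.
\]
Thus $\sum q=\sum_{i\in\cC}\psi_i\beta_i$, $\sum q'=\sum_{j\in\cD}\psi_j\alpha_j$ and $\A W=\sum(F_iq'-F_jq)$.

Equation~\eqref{eq:F} implies $\sF(x)\le e^{\kappa(\epsilon-x/2)}-k_0x$ on $[0,1]$, with $k_0=\kappa e^{-\kappa}/2$. Define
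\[
 y=z\exp\frac{1-x_i/(2\epsilon)}{\tau},\qquad
 H(y)=y+\frac{1-y^\theta}{\theta}\ge1.
\]
Then $e^{\kappa(\epsilon-x_i/2)}z^\theta=y^\theta$. Summing $P_{ji}z=P_{ij}$ over defectors gives
\[
 \sum qy=\sum_{i\in\cC}\psi_ix_i\exp\frac{1-x_i/(2\epsilon)}{\tau}\le C\epsilon W.
\]
Using $F_j\ge1+\kappa x_j$, we obtain the pointwise bound
\begin{equation}
 \A W\le C\epsilon^2W-\sum\big[\theta qH(y)+k_0x_iq'+\kappa x_jq\big].
 \label{eq:slack}
\end{equation}
Since $\langle\A W\rangle\ge0$, it follows that
\begin{equation}
 \av{\sum qH(y)}\le C\epsilon,\qquad
 \av{\sum(x_iq'+x_jq)}\le C\epsilon^2.
 \label{eq:apriori}
\end{equation}
In particular $K=\langle\sum q\rangle\le C\epsilon$. Equation~\eqref{eq:dynkin} with $g=W$ then gives $\langle\sum q'\rangle\le C\epsilon$. Pass to a subsequence on which $K/\epsilon\to k$.

Call an interface $L$-regular if $1/L\le z\le L$ and $x_i,x_j\le L\epsilon$. We claim that
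\begin{equation}
 \av{\sum_{\text{not $L$-regular}}(q+q')}\le\frac{C\epsilon}{\ln L}.
 \label{eq:irregular}
\end{equation}
We may assume $L^\theta\le2$. Four cases cover the sum, and all but the third use Eq.~\eqref{eq:apriori}.
\begin{enumerate}
\item If $z<1/L$, then $q'\le q$ and $y\le e^{1/\tau}/L$, so $H(y)\ge\frac12\ln L$. The contribution is at most $C\epsilon/\ln L$.
\item If $z\ge1/L$ and $x_i>\sqrt L\epsilon$, then $q\le2q'$. The contribution is at most $C\epsilon/\sqrt L$.
\item If $z>L$ and $x_i\le\sqrt L\epsilon$, then $q\le q'\le2\psi_iP_{ij}/L$. Summing over $j$ bounds the contribution by $4\epsilon/\sqrt L$.
\item If $1/L\le z\le L$ and $x_j>L\epsilon$, then $q'\le2q$. The contribution is at most $C\epsilon/L$.
\end{enumerate}
The definition also gives a pointwise bound. On a regular interface $P_{ij}$ and $P_{ji}$ differ by at most a factor $L$, so
\begin{equation}
 \text{$L$-regular interfaces contribute at most $L^2\epsilon$ to $\beta_i$ $(i\in\cC)$ and to $\alpha_j$ $(j\in\cD)$.}
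 \label{eq:regular}
\end{equation}

\subsection{New cooperators cannot be shielded}
Put $\eta=L^3\epsilon$. Choose symmetric numbers $\gamma_{ij}$, independent of the configuration, that maximize $\sum_{i,j}\gamma_{ij}$ subject to
\[
 0\le\gamma_{ij}\le\min(\psi_iP_{ji},\psi_jP_{ij}),\qquad
 \sum_j\gamma_{ij}\le\eta\psi_i.
\]
Call a site saturated if its second constraint is an equality. By maximality, $\gamma_{ij}$ equals its upper bound whenever neither endpoint is saturated. Define
\[
 \bar\alpha_i=\psi_i^{-1}\sum_{j\in\cC}\gamma_{ij}\le\min(\alpha_i,\eta),\qquad
 \bar\beta_i=\psi_i^{-1}\sum_{j\in\cD}\gamma_{ij}\le\min(\beta_i,\eta),
\]
and
\[
 X=\av{\sum_{i\in\cC}\psi_i\beta_i\bar\beta_i},\quad
 Y=\av{\sum_{i\in\cD}\psi_i\alpha_i\bar\beta_i},\quad
 Y'=\av{\sum_{i\in\cD}\psi_i\alpha_i\bar\alpha_i}.
\]
The quantity $Y$ weights each conversion by the new cooperator's truncated replacement rate. We show that it is at least about $K^2$.

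Consider $\Xi=\sum_{i<j}\gamma_{ij}\max(n_i,n_j)\le\eta W$. It rises by $\psi_i\bar\beta_i$ when $i$ becomes a cooperator and falls by that amount when $i$ becomes a defector. A defector flips at a rate between $F_0\alpha_i$ and $e^{\kappa\epsilon}\alpha_i$. A cooperator flips at a rate between $\beta_i$ and $C\beta_i$. Equation~\eqref{eq:dynkin} gives $\langle\A\Xi\rangle=O(\epsilon^3)$, so
\begin{equation}
 e^{\kappa\epsilon}Y\ge X-O(\epsilon^3),\qquad Y\le CX+O(\epsilon^3).
 \label{eq:pairs}
\end{equation}

We next show that saturated sites carry little flux. Let $r$ denote $\beta_i$ at a cooperator or $\alpha_i$ at a defector. Split it as $r_1+r_2$, where $r_1$ comes from $L$-regular interfaces. By Eq.~\eqref{eq:regular}, $r_1\le\eta/L$. Therefore
\[
 r\min(r,\eta)\le rr_1+(r_1+r_2)\min(r_2,\eta)\le\eta(r/L+2r_2).
\]
Equation~\eqref{eq:irregular} now bounds $X$ and $Y'$ by $C\eta\epsilon/\ln L$, and Eq.~\eqref{eq:pairs} does the same for $Y$. At a saturated site $\bar\alpha_i+\bar\beta_i=\eta$. Hence
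\[
 \av{\sum_{i\in\cD\text{ saturated}}\psi_i\alpha_i}\le\frac{Y+Y'}\eta\le\frac{C\epsilon}{\ln L}.
\]
Applying Eq.~\eqref{eq:dynkin} to $g=\sum_{i\text{ saturated}}\psi_in_i$ gives the same bound for the sum of $\psi_i\beta_i$ over saturated cooperators.

A regular interface has $q\le2q'$, so the regular interfaces with a saturated endpoint contribute at most $C\epsilon/\ln L$ to $K$. Every other regular interface has $\gamma_{ij}=\min(q,q')\ge L^{-\theta}q$. Consequently
\[
 \av{\sum_{i\in\cC}\psi_i\bar\beta_i}\ge K-\frac{C\epsilon}{\ln L}.
\]
Since $\beta_i\ge\bar\beta_i$ and $\langle W\rangle=1$, Cauchy--Schwarz shows that $X$ is at least the square of the left side. Equation~\eqref{eq:pairs} then gives
\begin{equation}
 \liminf\epsilon^{-2}Y\ge k^2-\frac C{\ln L}.
 \label{eq:Y}
\end{equation}

\subsection{The delay cannot be bypassed}
Call a cooperator isolated if $x_i\ge1-\sqrt\epsilon$. Let $g_i=\beta_i$ when $i$ is an isolated cooperator and $g_i=0$ otherwise. Put $J=\langle\sum_i\psi_ig_i\rangle$. We prove that
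\begin{equation}
 \liminf\epsilon^{-2}J\ge k^2/F_0.
 \label{eq:J}
\end{equation}

\paragraph*{A coupling.}
Fix $i$ and a configuration $n$ with $n_i=0$. Run $n(s)$ from $n$, and run $n'(s)$ from $n$ with site $i$ made cooperative. Let each other site flip simultaneously in the two copies at the smaller of its two flip rates. Any remaining flip ends the coupling, after which the copies run independently. Let $\mathcal E_s$ be the event that it has not ended by time $s$. On this event the copies differ only at $i$. As there is no self-contact, $\beta_i(n')=\beta_i(n)$ and $x_i(n')=1-x_i(n)$. Unprimed quantities below refer to the first copy.

Three kinds of event end the coupling. Flips of $i$ in either copy have total rate at most $C\vartheta_i$. The fecundity of a site $l\ne i$ differs between the copies by at most $CP_{li}$, which contributes at most $C\vartheta_i$. Effective births from $i$ have rate at most $Cx_i$ in the first copy and at most $\sF(1-x_i)\le F_0+Cx_i$ in the second. The total rate is therefore at most $F_0\varrho_i+Cx_i$, where $\varrho_i=1+C\vartheta_i$. With $m_i(n,s)=\E_n[(1-n_i(s))x_i(s)]$, integration gives
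\[
 \Pr(\mathcal E_s)\ge e^{-F_0\varrho_is}-C\int_0^sm_i(n,s')\,ds'.
\]
In every configuration,
\[
 \frac{\beta_i}{\varrho_i}
 \ge\frac{\bar\beta_i}{1+C\alpha_i+C\bar\beta_i}
 \ge\bar\beta_i-C\eta(\alpha_i+\eta).
\]
On $\mathcal E_s$, site $i$ is isolated in the second copy unless $x_i(s)>\sqrt\epsilon$. Combining these facts with $\bar\beta_i\le\eta$ gives
\begin{equation}
 \varrho_i^{-1}\E[g_i(n'(s));\mathcal E_s]
 \ge\bar\beta_i(n)e^{-F_0\varrho_is}-R_i(n,s),
 \label{eq:coupling}
\end{equation}
where
\begin{align*}
 R_i(n,s)={}&\E_n|\bar\beta_i(s)-\bar\beta_i(0)|
 +C\eta\,\E_n[(1-n_i(s))\alpha_i(s)]+C\eta^2\\
 &+\frac\eta{\sqrt\epsilon}\,m_i(n,s)+C\eta\int_0^sm_i(n,s')\,ds'.
\end{align*}

\paragraph*{The remainder.}
At a defector $i$, let $\alpha_i^*$ be the part of $\alpha_i$ contributed by $L'$-regular interfaces. Put $\alpha_i^*=0$ at cooperators. Then $\alpha_i^*\le L'^2\epsilon$. We claim that
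\begin{equation}
 \sum_i\psi_i\sup_{s\le S}\langle\alpha_i^*R_i(\cdot,s)\rangle=O(\epsilon^{5/2}).
 \label{eq:remainder}
\end{equation}
Let $\varphi_j(n)$ be the probability, starting from $n$, that site $j$ flips by time $S$. Equation~\eqref{eq:shift} and the flux bounds give $\sum_j\psi_j\langle\varphi_j\rangle=O(\epsilon)$.

The first term of $R_i$ is at most $\psi_i^{-1}\sum_j\gamma_{ij}\varphi_j$. It therefore contributes at most $L'^2\epsilon\eta\sum_j\psi_j\langle\varphi_j\rangle=O(\epsilon^3)$. The second contributes $O(\epsilon^3)$, by $\alpha_i^*\le L'^2\epsilon$, Eq.~\eqref{eq:shift} and $\langle\sum q'\rangle=O(\epsilon)$. The third contributes at most $C\eta^2\langle\sum q'\rangle=O(\epsilon^3)$.

For the last two terms, consider an $L'$-regular interface from a cooperator $j$ to the defector $i$. Either $j$ flips by time $s$ or it remains a cooperator, so
\[
 m_i(n,s)\le\varphi_j(n)+\E_n[n_j(s)(1-n_i(s))x_i(s)].
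\]
This interface has weight $\psi_iP_{ji}\le2\psi_jP_{ij}$ in $\psi_i\alpha_i^*$. By Eq.~\eqref{eq:regular}, the terms containing $\varphi_j$ total at most $2L'^2\epsilon\sum_j\psi_j\langle\varphi_j\rangle=O(\epsilon^2)$. By Eqs.~\eqref{eq:shift} and \eqref{eq:apriori}, the other terms total at most
\[
 2e^{\lambda S}\av{\sum_{j\in\cC,\,i\in\cD}\psi_jP_{ij}x_i}=O(\epsilon^2).
\]
Multiplication by $\eta/\sqrt\epsilon+CS\eta$ proves Eq.~\eqref{eq:remainder}.

\paragraph*{Counting conversions.}
Decompose each time at which $i$ is a cooperator according to its most recent conversion. Let $\tilde\alpha_i=(1-n_i)\sum_{j\in\cC}F_jP_{ji}$ be the conversion rate. On $\mathcal E_s$, site $i$ stays cooperative in the second copy. The Markov property at conversion times therefore gives
\[
 \langle g_i\rangle\ge\av{\tilde\alpha_i\int_0^{S/\varrho_i}
 e^{-\lambda s}\,\E[g_i(n'(s));\mathcal E_s]\,ds}.
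\]
Cooperators on regular interfaces have fecundity $1+O(\epsilon)$, so $\tilde\alpha_ie^{-\lambda s}\ge(1-o(1))\alpha_i^*$ for $s\le S$. Insert Eq.~\eqref{eq:coupling}, integrate in the variable $\varrho_is$ and use Eq.~\eqref{eq:remainder}. The result is
\[
 J\ge(1-o(1))\frac{1-e^{-F_0S}}{F_0}
 \av{\sum_i\psi_i\alpha_i^*\bar\beta_i}-o(\epsilon^2).
\]
By Eq.~\eqref{eq:irregular}, the average is at least $Y-C\eta\epsilon/\ln L'$. Equation~\eqref{eq:Y} gives
\[
 \liminf\epsilon^{-2}J\ge\frac{1-e^{-F_0S}}{F_0}
 \left(k^2-\frac C{\ln L}-\frac{CL^3}{\ln L'}\right).
\]
Let $S,L'\to\infty$ and then $L\to\infty$. This proves Eq.~\eqref{eq:J}.

\subsection{The final balance}
Apply Eq.~\eqref{eq:master} with two choices of $G_i$. At a cooperator that is not isolated, take $G_i=e^{\kappa(1-\tau)\epsilon}$. Equation~\eqref{eq:F} gives
\[
 x[\sF(x)/G_i]^{1/\theta}\le xe^{1-x/(\tau\epsilon)}\le\tau\epsilon.
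\]
The brace is thus at most $(1+o(1))[\kappa\tau^2\epsilon^2+\kappa(1-2\tau)\epsilon\beta_i]$. At an isolated cooperator, $F_i=F_0+o(1)$. Taking $G_i=F_ie^{\sqrt\theta}$ bounds its brace by $o(\epsilon^2)-(1-F_0-o(1))\beta_i$.

Average these bounds, and use Eq.~\eqref{eq:J} and $\kappa(1-2\tau)=2a\tau$. Then
\[
 \limsup\epsilon^{-2}\langle\A W\rangle
 \le\kappa\tau^2+2a\tau k-ak^2
 =\Lambda_0-a(k-\tau)^2\le\Lambda_0.
\]
This contradicts Eq.~\eqref{eq:dynkin} and proves Eq.~\eqref{eq:goal}.

The pointwise bound~\eqref{eq:slack} holds on every network and gives $\A W\le W$ for small $\epsilon$. Hence $\E W(t)\le e\,\E W(s)$ whenever $0\le t-s\le1$. For $t\ge1$, integration over $s\in[t-1,t]$ gives
\[
 \E W(t)\le e^{1+\lambda t}\mu(W)\le3\epsilon^{-3}e^{\lambda t}\E W(0).
\]
For $t<1$ take $s=0$. This proves Eq.~\eqref{eq:loopless}.

\section{Networks that approach the limits}\label{app:designs}
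Each design joins $M$ identical modules symmetrically. The numbers of modules in the internal states that contain a cooperator form a Markov chain. At fixed values of these numbers, its rates converge as $M\to\infty$ to those of a branching process with finitely many types. That process does not explode, so the laws converge at each fixed time. By Fatou's lemma, the branching means bound the limiting expected counts from below. By symmetry, $\cR(t)$ is the module size times the smallest expected number of cooperators at one position in the module.

\subsection{Self-contacts}\label{app:loops}
Take $w_{ii}=1-u_*$ and $w_{ij}=u_*/(N-1)$ for $i\ne j$. In the Bd branching limit, each cooperator produces a new one at rate $u_*\sF(u_*)$ and is replaced at rate $u_*$. The mean count is $e^{\Lambda t}$, which completes Proposition~\ref{prop:Bd}.

\subsection{Pairs under death-first updating}\label{app:pairs}
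Partition the sites into pairs. Give partners weight $p=\sqrt{(b+c)/(2b)}$, and give any other two sites weight $u/(N-2)$, where $u=1-p$. Put $F_1=\sF(u)$.

In the dB branching limit, a lone cooperator is lost at rate one, converts its partner at rate $r_0=pF_0/(pF_0+u)$ and seeds a new pair at rate $uF_0$. A paired cooperator is lost at rate $r_1=u/(pF_1+u)$ and seeds at rate $uF_1$. The mean numbers $y_0,y_1$ of lone and paired cooperators obey
\[
 \dot y_1=2r_0y_0-2r_1y_1,\qquad
 \dot y_0+\dot y_1=\Gamma(F_0)y_0+\Gamma(F_1)y_1,
\]
where
\[
 \Gamma(F)=uF-\frac u{pF+u}=u(F-1)\frac{pF+1}{pF+u}.
\]
This system is irreducible. Let $\lambda$ be its Perron eigenvalue, with eigenvector normalized by $y_0+y_1=1$. The second equation gives $\lambda=O(u\delta b)$. The first gives $y_1/y_0=2r_0/(2r_1+\lambda)=(p/u)[1+O(\delta b)]$. Therefore
\[
 \lambda=\delta(1-p^2)\big\{-cu[1+O(\delta b)]+p(bp-c)[1+O(\delta b)]\big\}.
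\]
Both $cu$ and $p(bp-c)$ lie in $[0,b-c]$, and $p(bp-c)-cu=(b-c)/2$. Hence $\lambda=\Lambda_{\rm lin}[1+O(\delta b)]$ with an absolute constant. This completes Proposition~\ref{prop:dB}.

\subsection{Four-site domains}\label{app:domains}
We extend the protected triple of Ref.~\cite{Protected} by one site, so that the first follower copies only its pin. Each module is a path starting at the pin, with successive weights $1-u$, $Q$ and $Q^2$. Any two pins are joined with weight $u/(M-1)$. Put $u=\tau\epsilon$ and $F_1=\sF(u)$.

Let $Q\to\infty$ at fixed $M$. The rates converge, so all probabilities at a fixed time converge. In the limiting process, pins are overwritten only by other pins, and each first follower only by its own pin. The second follower receives copies from the first and third, and the third from the second.

Now let $M\to\infty$. Let $y_0$ and $y_1$ be the mean numbers of cooperative pins whose first follower is a defector and a cooperator, respectively. Each such pin is replaced at rate $u$ and seeds another module at rate $uF_0$ or $uF_1$. Thus
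\[
 \dot y_1=(1-u)F_0y_0-uy_1,\qquad
 \dot y_0+\dot y_1=u(F_0-1)y_0+u(F_1-1)y_1.
\]
For the normalized Perron eigenvector, the second equation gives $\lambda=O(\epsilon)$, and the first gives $y_0/y_1=(u+\lambda)/[(1-u)F_0]=O(\epsilon)$. Substituting back gives $\lambda=O(\epsilon^2)$ and $y_0=u/F_0+O(\epsilon^2)$. Hence $\lambda$ is given by Eq.~\eqref{eq:balance} and equals $\Lambda_0\epsilon^2+O(\epsilon^3)$.

The founder is a pin with probability $1/4$. A module with a cooperative pin at time $t-1$ is entirely cooperative at time $t$ with probability bounded below, independently of $t$. The supremum of $\cR(t)$ is therefore at least a positive constant times $e^{\lambda t}$ for $t\ge1$. This completes Proposition~\ref{prop:loopless}.

\subsection{Complete takeover}\label{app:takeover}
Use the same limiting process $Q\to\infty$, now at finite $M\ge1/\epsilon$. Constants depend only on $\kappa$ and the map. Let $v$ be the fraction of cooperative pins. Let $v_+$ be the fraction of modules with a cooperative pin and a defecting first follower, and $v_-$ the fraction with these traits reversed. Put
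\[
 V=v(1-v),\qquad U_+=(1-v)v_+\le V,\qquad U_-=vv_-\le V,\qquad F_2=\phi(\kappa).
\]
The total fecundities of cooperative and defecting pins, divided by $M$, are
\begin{align*}
 S_+&=v[1+\kappa\epsilon-\kappa u(1-v)+O(\epsilon^2)]-v_+[1-F_0+O(\epsilon)],\\
 S_-&=(1-v)[1+\kappa uv+O(\epsilon^2)]+v_-[F_2-1+O(\epsilon)].
\end{align*}
With $u'=uM/(M-1)$, a defecting pin flips at rate $u'S_+$ and a cooperative pin at rate $u'S_-$. A first follower that disagrees with its pin is converted at rate $F_0+O(\epsilon)$ if the pin cooperates and $F_2+O(\epsilon)$ otherwise. Consequently
\begin{align*}
 \A v&=u\big\{[\kappa(\epsilon-u)+O(\epsilon^2)]V
 -[1-F_0+O(\epsilon)]U_+-[F_2-1+O(\epsilon)]U_-\big\},\\
 \A U_+&\le u(1+C\epsilon)(1-v)V-(F_0-C\epsilon)U_+,\\
 \A U_-&\le u(1+C\epsilon)vV-(F_2-C\epsilon)U_-.
\end{align*}
Both maps satisfy $aF_0=1-F_0$ and $aF_2\ge F_2-1$. For a sufficiently large constant $C_1$, the function
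\[
 Z=v-ua(1+C_1\epsilon)(U_++U_-)
\]
therefore obeys $\A Z\ge(\Lambda_0\epsilon^2-C\epsilon^3)V$. Also $Z=v[1+O(\epsilon)]$ and $1-Z=(1-v)[1+O(\epsilon)]$.

Pin flips have total rate at most $CMV$ and change $Z$ by $O(1/M)$. Follower conversions have rates $O(Mv_+)$ and $O(Mv_-)$, and change $Z$ by $O((1-v)/M)$ and $O(v/M)$, respectively. The sum of the squared jumps of $Z$, weighted by their rates, is thus at most $CV/M$.

Put $g=1/Z-1$ and $m=\lceil\epsilon^{-3}\rceil$. A jump $\Delta Z$ changes $g$ by
\[
 -\frac{\Delta Z}{Z^2}+\frac{(\Delta Z)^2}{Z^2(Z+\Delta Z)}.
\]
While $v>m/M$ we have $Z+\Delta Z\ge m/(2M)$. Hence, in that region,
\[
 \A g\le-\lambda_1g,\qquad\lambda_1=\Lambda_0\epsilon^2-C\epsilon^3.
\]

By the branching limit, the process reaches $8m$ cooperative pins within one generation with probability at least some $p_0>0$, for all large $M$. Restart there, and stop when $v=m/M$ or $v=1$. Initially $g\le[1+O(\epsilon)]M/(8m)$, while $g\ge M/(2m)$ at the lower boundary. Optional stopping bounds the probability of that exit by $1/3$. Before stopping, $g\ge1/(2M)$, so the probability of not having stopped by time $t$ is at most $M^2e^{-\lambda_1t}$. With probability at least $1/3$, all pins are therefore cooperative after a further time $\ln(3M^2)/\lambda_1$.

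The pins then remain cooperative. Each unfinished module aligns in any unit time interval with probability bounded below. All modules thus align within $C\ln M$ more generations with probability at least $1/2$. For small $\epsilon$ and large $N=4M$, the total time is at most $(2+\xi)\ln N/(\Lambda_0\epsilon^2)$, and the success probability is at least $p_0/6$. For each such $M$, a sufficiently large finite $Q$ retains success probability $p_0/7$. This completes Proposition~\ref{prop:time}.

\end{document}
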